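# A Short Proof of Supercritical Hopf Bifurcation in Replicator Dynamics with Distributed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-strategy replicator dynamics with a mixed equilibrium that is stable in the absence of delay. Ben-Khalifa, El-Azouzi and Hayel studied its Hopf bifurcation separately for four delay distributions: Dirac, uniform, Gamma with integer shape $k\ge2$, and discrete with a delay of probability $p>1/2$. We treat all four with one calculation. Given the classical Hopf theorem, the logit of the population state and three Fourier coefficients determine the leading-order amplitude of the limit cycle, and elementary inequalities show that the bifurcation is supercritical. We recover the earlier Dirac and uniform formulas exactly, and the discrete one up to a misprint. The earlier Gamma constants are incorrect, and we give the correct ones.

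## I. INTRODUCTION

In an evolutionary game, the members of a large population meet repeatedly and the more profitable strategies spread. The evolutionarily stable strategy [1] describes a state that resists invasion, and the replicator dynamics [2] describes how the population moves. With two strategies and immediate payoffs, a mixed evolutionarily stable strategy attracts every interior trajectory.

Delayed payoffs can destroy this convergence. The critical value of a single fixed delay was found in [3], and the resulting oscillations were studied in [4]. In [5], Ben-Khalifa, El-Azouzi and Hayel allowed the delay to be random. For four distributions, they stated that the Hopf bifurcation is supercritical and gave the amplitude of the limit cycle. They carried out three separate Lindstedt expansions and omitted the fourth, whose result has a denominator with 34 terms.

Several other results apply when there is only one delay. In [6], a general amplitude formula is obtained by Lindstedt's method. In [7], normal forms give a short criterion for Wright-type equations, which decides the Dirac case after a change of variable. In [8], a center manifold reduction is used for a sigmoid response. Direction formulas for general functional differential equations are given in [9].

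In this work, we give one short proof for the four distributions of [5]. In the logit variable, the nonlinearity has no delay and the delayed term is linear. Each Fourier coefficient of a periodic solution therefore satisfies one scalar identity, and the distribution enters the amplitude only through the critical delay and a single real number $\Lambda$. We do not expand the kernel, solve auxiliary delay equations, or compute a center manifold or normal form. We also prove that $\Lambda>0$ in each case, which is the sign needed for supercriticality. This sign is not checked in [5] for the Gamma and discrete distributions.

Both tools are classical. The logit is the analogue of the logarithmic substitution for Wright's equation (see [7]). Comparing Fourier coefficients is the harmonic balance method of Allwright [10] and of Mees and Chua [11], developed for delay equations in [12] among others. Our contribution is the resulting common formula and the proof of its sign. The Gamma constants printed in [5] cannot be proved, since they are false, so in that case we prove the statement with corrected constants.

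The paper is organized in the following way. Section II fixes the game. Section III introduces the delays and proves the common formula. Section IV applies it to the four distributions, with the evaluations of $\Lambda$ given in the Appendix. Section V compares the results with [5], and Section VI concludes.

## II. EVOLUTIONARY GAMES

Take a symmetric game with payoff matrix
$$\begin{pmatrix}a&b\\c&d\end{pmatrix},$$
and let $s(t)$ be the share of the first strategy. As in [5], we assume throughout that $\delta_1=b-d>0$ and $\delta_2=c-a>0$. Put
$$\delta=\delta_1+\delta_2,\qquad s^*=\delta_1/\delta,\qquad \gamma=s^*(1-s^*),\qquad \eta=1-2s^*.$$
The payoff advantage of the first strategy is $-\delta(s-s^*)$, so the replicator dynamics is $\dot s=-\delta s(1-s)(s-s^*)$. To state the results in the notation of [5], we also set
$$D=\delta\gamma,\qquad A=-D,\qquad B=-\delta\eta,\qquad C=\delta .$$

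## III. REPLICATOR DYNAMICS WITH DISTRIBUTED DELAYS

Write the random delay as $r\theta$, where $r>0$ is a scale and $\theta\ge0$ has a fixed distribution $\nu$. We assume that $\nu$ has bounded support or is a Gamma distribution with rate $1$ and integer shape. The dynamics is
$$\dot s(t)=-\delta\,s(t)(1-s(t))\int\big(s(t-r\theta)-s^*\big)\,d\nu(\theta).\tag{1}$$
With $s(rt)=s^*+\gamma z(t)$ and $\alpha=Dr$, it becomes
$$\dot z(t)=-\alpha\big(1+\eta z(t)-\gamma z(t)^2\big)\int z(t-\theta)\,d\nu(\theta).\tag{2}$$
The characteristic function at $z=0$ is
$$\Delta(\lambda,\alpha)=\lambda+\alpha K(\lambda),\qquad K(\lambda)=\int e^{-\lambda\theta}\,d\nu(\theta).$$

For a Gamma distribution of shape $k$, (2) reduces to an ordinary differential equation. Indeed, the integral is the last variable of the chain $\dot I_j=I_{j-1}-I_j$, $1\le j\le k$, with $I_0=z$. The characteristic polynomial of this system is $(1+\lambda)^k\Delta(\lambda,\alpha)$.

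Besides the principle of linearized stability, we quote only the following theorem. See [13, Ch. 1] for ordinary differential equations, and [13, Ch. 4], [14, Ch. X] for bounded delays.

**Hopf theorem.** *Suppose that, at $\alpha=\alpha_c$, the only roots of $\Delta$ with $\operatorname{Re}\lambda\ge0$ are a simple pair $\pm i\omega$, $\omega>0$, and that $\operatorname{Re}(d\lambda/d\alpha)>0$ there. For $\alpha$ near $\alpha_c$, the small nonconstant periodic solutions of (2) with period near $2\pi/\omega$ form, up to time shifts, one smooth branch $z(t)=Z(\Omega t)$ indexed by small $\epsilon>0$. Here $Z$ is $2\pi$-periodic and, uniformly in $T$,*
$$Z(T)=2\epsilon\cos T+O(\epsilon^2),\qquad \Omega=\omega+O(\epsilon^2),\qquad \alpha=\alpha_c+\alpha_2\epsilon^2+O(\epsilon^3).\tag{3}$$
*If $\alpha_2>0$, these solutions are orbitally asymptotically stable.*

When $\alpha_2>0$, the bifurcation is *supercritical*. The theorem does not give the value or the sign of $\alpha_2$, and our task is to find both. We define the amplitude $A_m$ of the limit cycle as $(\max s-\min s)/2$.

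Call $\nu$ *admissible* if the following conditions hold.

- The function $\operatorname{Re}K(iw)$ has a first positive zero $\omega$, and $\operatorname{Im}K(i\omega)<0$.
- At every other positive zero $w$, we have $|K(iw)|\le|K(i\omega)|$.
- The number $M=1-i\omega K'(i\omega)/K(i\omega)$ has positive imaginary part.

For such a distribution, set $\alpha_c=\omega/|K(i\omega)|$ and $r_c=\alpha_c/D$. Then
$$K(i\omega)=-i\omega/\alpha_c,\qquad \Delta(i\omega,\alpha_c)=0,\qquad \partial_\lambda\Delta(i\omega,\alpha_c)=M.\tag{4}$$
In the original time, the critical frequency is $w_0=\omega/r_c$.

**Proposition 1.** *If $\nu$ is admissible, then $s^*$ is asymptotically stable for $r<r_c$, and the hypotheses of the Hopf theorem hold at $\alpha_c$. If instead $\Delta$ has no imaginary root for any $\alpha>0$, then $s^*$ is asymptotically stable for every $r$.*

*Proof.* A root with $\operatorname{Re}\lambda\ge0$ satisfies $0<|\lambda|\le\alpha$. For small $\alpha$ there is no such root, since it would have $K(\lambda)$ near $1$ and hence $\operatorname{Re}\lambda=-\alpha\operatorname{Re}K(\lambda)<0$. By Rouché's theorem, as $\alpha$ grows, roots can enter the right half-plane only through the imaginary axis. This proves the last assertion.

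A root $iw$ with $w>0$ requires $\operatorname{Re}K(iw)=0$ and $\alpha|K(iw)|=w$. For admissible $\nu$, this forces either $(w,\alpha)=(\omega,\alpha_c)$ or $\alpha>\alpha_c$. So the closed right half-plane contains no root for $\alpha<\alpha_c$, and only $\pm i\omega$ for $\alpha=\alpha_c$. By (4), these roots are simple, and $d\lambda/d\alpha=i\omega/(\alpha_cM)$ has positive real part. ∎

In particular $\Delta(2i\omega,\alpha_c)\ne0$, so we may define
$$H=\frac{i\omega}{\Delta(2i\omega,\alpha_c)}=\frac{K(i\omega)}{2K(i\omega)-K(2i\omega)},\qquad \rho=\frac{\operatorname{Re}M}{\operatorname{Im}M},$$
$$\Lambda=\operatorname{Re}(1-H)-\rho\operatorname{Im}(1-H).\tag{5}$$
The number $\Lambda$ depends on $\nu$ alone, and not on the game.

**Proposition 2.** *Let $\nu$ be admissible with $\Lambda\ge0$. Then the Hopf bifurcation at $r_c$ is supercritical and, as $r\downarrow r_c$,*
$$A_m=\sqrt{\frac{4A^2}{\Lambda B^2-AC}\cdot\frac{r-r_c}{r_c}}+O(r-r_c).\tag{6}$$

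*Proof.* Let $h(z)=\log\frac{s}{1-s}-\log\frac{s^*}{1-s^*}$, where $s=s^*+\gamma z$. Since $h'(z)=(1+\eta z-\gamma z^2)^{-1}$, equation (2) reads
$$\frac{d}{dt}h(z(t))=-\alpha\int z(t-\theta)\,d\nu(\theta),\qquad h(z)=z-\frac\eta2z^2+\frac{\gamma+\eta^2}{3}z^3+O(z^4).$$
Along the branch (3), let $Z_n$ and $R_n$ be the coefficients of $e^{inT}$ in $Z$ and in $h(Z)-Z$. After a time shift and a reparametrization, we may assume $Z_1=\epsilon$; this does not change $\alpha_2$. Taking Fourier coefficients gives the exact identity
$$\Delta(in\Omega,\alpha)\,Z_n=-in\Omega\,R_n .\tag{7}$$
We use it for three values of $n$.

For $n=0$, it gives $Z_0=0$.

For $n=2$, we have $R_2=-\frac\eta2\epsilon^2+O(\epsilon^3)$ by (3), and so $Z_2=\eta H\epsilon^2+O(\epsilon^3)$.

For $n=1$, (3) shows that the coefficients of $e^{iT}$ in $Z^2$ and $Z^3$ are $2\epsilon(Z_0+Z_2)+O(\epsilon^4)$ and $3\epsilon^3+O(\epsilon^4)$. Hence
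$$R_1=\big[\gamma+\eta^2(1-H)\big]\epsilon^3+O(\epsilon^4).$$
Expand $\Delta$ to first order at $(i\omega,\alpha_c)$ using (4), and divide (7) by $-i\omega\epsilon$:
$$\frac{\alpha-\alpha_c}{\alpha_c}-M\,\frac{\Omega-\omega}{\omega}=\big[\gamma+\eta^2(1-H)\big]\epsilon^2+O(\epsilon^3).$$
The real-linear map $\zeta\mapsto\operatorname{Re}\zeta-\rho\operatorname{Im}\zeta$ fixes real numbers and sends $M$ to $0$. Applying it, we obtain
$$\frac{r-r_c}{r_c}=\frac{\alpha-\alpha_c}{\alpha_c}=(\gamma+\Lambda\eta^2)\,\epsilon^2+O(\epsilon^3).$$
Thus $\alpha_2>0$. Finally, $A_m=2\gamma\epsilon+O(\epsilon^2)$, $A^2=\delta^2\gamma^2$ and $\Lambda B^2-AC=\delta^2(\gamma+\Lambda\eta^2)$, which gives (6). ∎

## IV. HOPF BIFURCATIONS IN THE REPLICATOR DYNAMICS

For each distribution, it remains to check admissibility and to evaluate (5). In all four cases, $s^*$ is asymptotically stable for $r<r_c$ by Proposition 1. We write the amplitude in the form used in [5],
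$$A_m=\sqrt{\frac PQ\,\mu}+O(|\mu|),\tag{8}$$
where $\mu$ is the bifurcation parameter minus its critical value.

### A. Dirac Distribution

The delay has the fixed value $r=\tau$, so $K(\lambda)=e^{-\lambda}$. Then $|K(iw)|=1$, $\omega=\pi/2$, $K(i\omega)=-i$ and $M=1+i\pi/2$. The distribution is admissible, with
$$\tau_{cr}=\frac{\pi}{2D},\qquad w_0=D.$$

**Proposition 3.** *The Hopf bifurcation at $\tau_{cr}$ is supercritical, and (8) holds with $\mu=\tau-\tau_{cr}$ and*
$$P=-20A^3,\qquad Q=5A^2C\tau_{cr}-3AB^2\tau_{cr}-B^2 .$$

*Proof.* See Appendix A.

### B. Uniform Distribution

The delay is uniform on $[0,\tau_{max}]$, so $r=\tau_{max}$ and $K(\lambda)=(1-e^{-\lambda})/\lambda$. Here $\operatorname{Re}K(iw)=(\sin w)/w$ and $|K(iw)|\le2/w$. We find $\omega=\pi$, $K(i\omega)=-2i/\pi$ and $M=2+i\pi/2$. The distribution is admissible, with
$$\tau_{cr}=\frac{\pi^2}{2D},\qquad w_0=\frac{\pi}{\tau_{cr}}.$$

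**Proposition 4.** *The Hopf bifurcation at $\tau_{cr}$ is supercritical, and (8) holds with $\mu=\tau_{max}-\tau_{cr}$ and*
$$P=8A^2,\qquad Q=\tau_{cr}(B^2-2AC).$$

*Proof.* See Appendix A.

### C. Gamma Distribution

The delay has density $\beta^k\tau^{k-1}e^{-\beta\tau}/(k-1)!$, so $r=1/\beta$ and $K(\lambda)=(1+\lambda)^{-k}$. If $k=1$, then $\operatorname{Re}K(iw)>0$ for all $w$, and $s^*$ is asymptotically stable for every $\beta$ by Proposition 1.

For $k\ge2$, put
$$\phi=\frac{\pi}{2k},\qquad m=k\sin\phi\cos\phi .$$
The modulus of $K(iw)$ decreases with $w>0$, and its argument is $-k\arctan w$. Hence $\omega=\tan\phi$, $K(i\omega)=-i\cos^k\phi$, and
$$M=1+\frac{ik\omega}{1+i\omega}=1+m\omega+im,\qquad \rho=\omega+\frac1m .$$
The distribution is admissible, with
$$\beta_c=\frac{D\cos^{k+1}\phi}{\sin\phi},\qquad w_0=D\cos^k\phi .$$

**Proposition 5.** *Let $k\ge2$ be an integer, and set*
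$$V=(1+3\sin^2\phi)^{k/2},\qquad \psi=k\big(\arctan(2\tan\phi)-\phi\big).$$
*Then*
$$\Lambda=\frac{2V^2+1-V(3\cos\psi+\rho\sin\psi)}{4V^2+1-4V\cos\psi}>0.\tag{9}$$
*The Hopf bifurcation at $\beta_c$ is supercritical, and the limit cycle appears for $\beta<\beta_c$. Formula (8) holds with $\mu=\beta-\beta_c$ and*
$$P=-4A^2,\qquad Q=\beta_c(\Lambda B^2-AC).$$

*Proof.* See Appendix B.

For example, $k=2$ gives $V=5/2$, $\cos\psi=4/5$, $\rho=2$ and $\Lambda=1/4$.

We take $k$ to be an integer, as in [5], only in order to quote the Hopf theorem for ordinary differential equations. The location of the roots, the Fourier calculation and the proof of (9) hold unchanged for real $k\ge2$. For such $k$, the theory of Hopf bifurcation with infinite delay (see, e.g., [15]) would be quoted instead.

### D. Discrete Delays

The delay equals $r=\tau$ with probability $p$ and is zero otherwise, so $K(\lambda)=1-p+pe^{-\lambda}$.

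If $p\le1/2$, then $\operatorname{Re}K(iw)$ vanishes only when $p=1/2$ and $\cos w=-1$. In that case $K(iw)=0$, so $\Delta$ never has an imaginary root.

If $p>1/2$, put
$$\kappa=\frac{1-p}{p}\in[0,1),\qquad \sigma=\sqrt{1-\kappa^2},\qquad E=(1+\kappa)(5-4\kappa).$$
The zeros of $\operatorname{Re}K(iw)$ are given by $\cos w=-\kappa$, and at each of them $|K(iw)|=p\sigma=\sqrt{2p-1}$. We find
$$\omega=\arccos(-\kappa),\qquad K(i\omega)=-ip\sigma,\qquad M=1+\frac{\omega\kappa}{\sigma}+i\omega .$$
The distribution is admissible, with
$$\tau_{cr}=\frac{\arccos(-\kappa)}{D\sqrt{2p-1}},\qquad w_0=D\sqrt{2p-1}.$$

**Proposition 6.** *If $p\le1/2$, then $s^*$ is asymptotically stable for every $\tau$. If $p>1/2$, then*
$$\Lambda=\frac{3-(1-2\kappa)\sigma/\omega}{E}>0.\tag{10}$$
*In this case the Hopf bifurcation at $\tau_{cr}$ is supercritical, and (8) holds with $\mu=\tau-\tau_{cr}$ and*
$$P=4A^2,\qquad Q=\tau_{cr}(\Lambda B^2-AC).$$

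*Proof.* See Appendix C.

## V. COMPARISON WITH THE EARLIER FORMULAS

All critical values and frequencies above agree with [5]. Our Propositions 3 and 4 are Propositions 1 and 2 of that paper. The other two cases need comment.

*Discrete delays.* Proposition 5 of [5] is written in terms of
$$b_1=pA,\quad c_1=pB,\quad e_1=pC,\quad a_1=\kappa b_1,\quad d_1=\kappa c_1,\quad f_1=\kappa e_1 .$$
The term $-3c_1^2b_1^2\tau_{cr}$ in its $Q$ is a misprint for $-3c_1^2b_1^5\tau_{cr}$, as homogeneity also shows. After this correction, collecting powers of $\kappa$ turns its constants into
$$P=-4\sigma^2Eb_1^7,\qquad Q=\sigma^2b_1^4\big[Ee_1b_1^2\tau_{cr}-3c_1^2b_1\tau_{cr}-(1-2\kappa)c_1^2\big].$$
Since $b_1\tau_{cr}=-\omega/\sigma$, these are the constants of our Proposition 6, both multiplied by $-\sigma^2Ep^2b_1^5$. The two amplitudes are therefore equal.

*Gamma distribution.* Take $s^*=1/2$, so that $B=0$ and $C=4D$. Our Proposition 5 gives $P/Q=-1/\beta_c$. The constants printed in Proposition 3 of [5] give instead
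$$\frac PQ=-\frac1{\beta_c}\left(k+2+\frac{k-1}{(k+1)\sin\phi}\right).$$
For $k=3$, this overstates $A_m^2$ by a factor of $6$, so those constants must be replaced. The other assertions of that proposition, namely supercriticality and growth proportional to $\sqrt{\beta_c-\beta}$, are correct and are proved above.

## VI. CONCLUSIONS

Written in the logit variable, the delayed two-strategy replicator dynamics yields the identity (7) for each Fourier coefficient of a periodic solution. Three instances of this identity give the amplitude formula (6) for every admissible distribution with $\Lambda\ge0$. This covers the four distributions of [5] whenever they produce a bifurcation, for every game with $\delta_1,\delta_2>0$. The results are local: they describe the limit cycle near the first loss of stability.

## APPENDIX

### A. Proof of Propositions 3 and 4

For the Dirac distribution, $K(i\omega)=-i$ and $K(2i\omega)=-1$, so $1-H=(3+i)/5$. As $\rho=2/\pi$, we get $\Lambda=(3-2/\pi)/5>0$. Apply Proposition 2, multiply the numerator and denominator in (6) by $-5A$, and use $A\tau_{cr}=-\pi/2$.

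For the uniform distribution, $K(2i\omega)=0$, so $H=\Lambda=1/2$. Apply Proposition 2. ∎

### B. Proof of Proposition 5

Let $S=\sin^2\phi$ and
$$v=\frac{K(i\omega)}{K(2i\omega)}=\left(\frac{1+2i\omega}{1+i\omega}\right)^k=\left(1+S+\frac{im}{k}\right)^k=Ve^{i\psi}.$$
Then
$$1-H=\frac{v-1}{2v-1}=\frac{2V^2+1-3V\cos\psi+iV\sin\psi}{|2v-1|^2},$$
which gives the expression in (9). To see that it is positive, we must show that
$$3\cos\psi+\rho\sin\psi<2V+1/V .$$

Since $k\ge2$, we have $S\le1/2$ and $m=\frac k2\sin\frac\pi k\ge1$. These bounds have three consequences.

- First, $\rho=\omega+1/m\le1+\omega$.
- Second, Bernoulli's inequality gives $V\ge1+\frac32kS=1+\frac32m\omega>1+\omega$.
- Third, by the concavity of $\arctan$ on $[0,\infty)$,
$$\frac\pi2=k\phi\ge\psi=k\arctan\frac{m}{k(1+S)}\ge k\arctan\frac{2}{3k}\ge2\arctan\frac13 .$$
Thus $\tan(\psi/2)\ge1/3$, that is, $\sin\psi\le3(1-\cos\psi)$.

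Together they yield
$$3\cos\psi+\rho\sin\psi\le3+\omega<V+2\le2V+1/V .$$
So $\Lambda>0$. Apply Proposition 2, noting that $(r-r_c)/r_c=-\mu/\beta_c+O(\mu^2)$. ∎

### C. Proof of Proposition 6

The case $p\le1/2$ follows from Proposition 1. For $p>1/2$, we have $e^{-i\omega}=-\kappa-i\sigma$, so $K(2i\omega)=p\,(\kappa+2\kappa^2-1+2i\kappa\sigma)$. Hence
$$H=\frac{\sigma}{(1+\kappa)\big(2\sigma+i(1-2\kappa)\big)}=\frac{2\sigma^2-i\sigma(1-2\kappa)}{E}.$$
With $\rho=\kappa/\sigma+1/\omega$, formula (5) gives
$$E\Lambda=E-2\sigma^2-(1-2\kappa)\Big(\kappa+\frac\sigma\omega\Big)=3-(1-2\kappa)\frac\sigma\omega .$$
This is positive, because $|1-2\kappa|\le1$ and $0<\sigma=\sin\omega<\omega$. Apply Proposition 2. ∎
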